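# MINIMAX ESTIMATION OF DERIVATIVES FROM NON-OVERLAPPING NEAREST NEIGHBOR MEDIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed-design model $Y_i=g(x_i)+e_i$, let $g$ have Hölder smoothness $s\ge1$, and let the iid errors have an unknown density that is bounded below near its median 0. We ask how well $g^{(k)}(x)$ can be estimated, at an interior point, by an arbitrary function of $N$ nearest neighbor medians taken over disjoint sets of the same odd size $h$. For fixed $N\ge s$ we find the minimax rate for every $h$. If the density has no smoothness, the best rate is $n^{-(s-k)/(3s)}$ over designs with gaps $O(1/n)$. For the equispaced design it is $n^{-(s-k)/(3s-1)}$ when $k\ge1$ and $s\ge2$. Thus such estimators cannot improve the exponent $1/6$ obtained by Yang (1998) for $g'$, although it becomes $1/5$ on the equispaced design. If the density is Hölder of order at least $1/2$ near 0, we find the rate for all $N\ge s$, and hence the order of the number of medians needed to reach Stone's rate.

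*Key words and phrases:* Median regression, estimation of derivatives, nearest neighbor median, minimax lower bound.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n,\tag{1}$$

at nonrandom points $x_i\in[0,1]$, with iid errors of median 0. Let $I(z)$ be the set of indices of the $h$ design points nearest to $z$, ties going to the smaller index. Let $\tilde g_{n,h}(z)$ be the median of the $Y_i$, $i\in I(z)$. Yang (1998) estimated $g'(x)$ by

$$\{\tilde g_{n,h}(x+d)-\tilde g_{n,h}(x)\}/d.\tag{2}$$

He assumed bounded $g'$ and $g''$, a design without large gaps, and only a lower bound on the error density near 0. He obtained the rate $n^{-1/6}$ up to logarithmic factors, whereas the optimal rate of Stone (1980) is $n^{-1/5}$. Does the loss come from the proof, from the formula (2), or from the medians themselves? And how many medians does it take to avoid it?

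For local means there is no such difficulty. They are linear in $g$, so under a finite variance $\lceil s\rceil$ of them give Stone's rate $n^{-(s-k)/(2s+1)}$ for every smoothness $s$. The design bias of a local constant fit, studied by Fan (1993), can be removed by a choice of weights.

For robust methods, Truong (1989) proved optimal rates for local medians in the Lipschitz case, and Jones and Hall (1990) computed the bias of local quantiles for smooth densities. Härdle and Gasser (1985), Chaudhuri (1991), and Wang, Yu, Lin and Tong (2019) estimated derivatives by robust fits that use the individual observations. Brown, Cai and Zhou (2008) reduced the data to the medians of many small bins and kept the optimal rates for $g$, assuming a smooth density. Arias-Castro and Donoho (2009) proved lower bounds for the median filter itself near edges. I know of no earlier lower bound that covers every estimator computed from a set of local medians.

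We prove such a bound for disjoint neighborhoods of a common odd size. It matches our upper bound when the number of medians is fixed, and also for any number of medians when the density is $1/2$-Hölder. For a fixed number $N\ge s$ and Yang's error assumption, the best rates are these.

| | equispaced design | worst design with gaps $O(1/n)$ |
|---|---|---|
| $k=0$, $s\ge1$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $k=1$, $1<s\le2$ | $n^{-(s-1)/(2s+1)}$ | $n^{-(s-1)/(3s)}$ |
| $1\le k<s$, $s>2$ | $n^{-(s-k)/(3s-1)}$ | $n^{-(s-k)/(3s)}$ |

So Yang's loss comes from the medians, and knowledge of the design does not remove it. The reason is that a local median has a bias which depends nonlinearly on the slope of $g$, through the unknown error law. A change in that law can therefore imitate a change in $g$. On an equispaced design the bias is nearly the same in nearby windows, so it largely cancels from differences. The cancellation is poorest near a critical point of $g$.

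Section 2 states the results, and Section 3 contains the proofs.

## 2. Assumptions and Main Results

For $\alpha>0$ and $q=\lceil\alpha\rceil-1$, put $[u]_\alpha=\sup_{y\ne z}|u^{(q)}(y)-u^{(q)}(z)|/|y-z|^{\alpha-q}$. Fix $s\ge1$, an integer $k$ with $0\le k<s$, a number $\gamma\ge1$, and a compact interval $X\subset(0,1)$. Fix also positive constants $L,c_1,c_2,\delta$ with $2c_1\delta<1$ and $c_2\ge3/2$. The positive constants $c,C$ depend only on these quantities. Throughout, $h\le n$ is odd and

$$b=h/n,\qquad \ell=\lceil s\rceil-1,\qquad\gamma_0=\min(\gamma,2).$$

**Assumption 1.** The errors are iid with distribution function $F$ and density $f$, where $F(0)=\frac12$ and $f\ge c_1$ on $[-\delta,\delta]$. If $\gamma>1$, then also $[F]_\gamma\le L$ on $[-\delta,\delta]$.

**Assumption 2.** $|g|\le L$ and $[g]_s\le L$ on $[0,1]$.

**Assumption 3.** $0=x_0<x_1<\dots<x_n=1$ and $x_i-x_{i-1}\le c_2/n$. The design may change with $n$.

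The case $\gamma=1$ is Yang's condition on the errors. The case $\gamma=3/2$ means that $f$ is $1/2$-Hölder near 0. The *equispaced design* is $x_i=i/n$.

Call a list $\mathbf z=(z_1,\dots,z_{N'})$ with $N'\le N$ *admissible* if the sets $I(z_j)$ are pairwise disjoint in the equispaced design. For a design $\mathbf x$ and a point $x\in X$, let

$$r(\mathbf x,\mathbf z)=\inf_T\sup_{g,F}E\big|T\big(\tilde g_{n,h}(z_1),\dots,\tilde g_{n,h}(z_{N'})\big)-g^{(k)}(x)\big|.$$

Here $T$ is any measurable function, and $F,g$ range over Assumptions 1 and 2. Define

$$R_E(n,h,N)=\inf_{\mathbf z}r(\text{equispaced},\mathbf z),\qquad R_G(n,h,N)=\inf_{\mathbf z}\sup_{\mathbf x}r(\mathbf x,\mathbf z),$$

where $\mathbf z$ is admissible and $\mathbf x$ ranges over Assumption 3. In $R_G$ the function $T$ may depend on the design, while $h$ and $\mathbf z$ may not. The corresponding exponents are

$$\theta_E=\max\Big\{1,\ \frac{s-k}{\gamma_0},\ \frac s\gamma-1\Big\},\qquad\theta_G=\max\Big\{1,\ \frac s{\gamma_0}\Big\}.$$

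They satisfy $\theta_E\le\theta_G\le s$. Below, $(R,\theta)$ stands for either $(R_E,\theta_E)$ or $(R_G,\theta_G)$.

**Theorem 2.1.** *Let $N\ge\ell+1$. Put $\rho=1$ if $\gamma\ge3/2$, and $\rho=\min(1,N^{-1/2}b^{1-\gamma})$ otherwise. Then*

$$R(n,h,N)\le C\Big\{n^{-\frac{s-k}{2s+1}}+(Nh)^{-\frac{s-k}{2s}}+b^{\frac{s-k}{\theta}}\Big\},\tag{3}$$

$$R(n,h,N)\ge c\Big\{n^{-\frac{s-k}{2s+1}}+(Nh)^{-\frac{s-k}{2s}}+\rho\,b^{\frac{s-k}{\theta}}\Big\}.\tag{4}$$

*In particular, the bounds have the same order if $N$ is bounded or if $\gamma\ge3/2$.*

**Corollary 2.2.** *Let $N\ge\ell+1$.*

(i) *If $N$ is fixed, then $\min_hR(n,h,N)\asymp n^{-(s-k)/(2s+\theta)}$ for every $\gamma\ge1$.*

(ii) *If $\gamma\ge3/2$, then uniformly in $N$,*

$$\min_hR(n,h,N)\asymp n^{-\frac{s-k}{2s+1}}+(nN)^{-\frac{s-k}{2s+\theta}}.$$

*Hence Stone's rate is attainable if and only if $N$ is at least of order $n^{(\theta-1)/(2s+1)}$.*

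(iii) *If $\gamma<3/2$, this number of medians still suffices. If also $\theta>1$, then $N$ must grow at least as a positive power of $n$ for Stone's rate to be attained.*

In two main cases ordinary finite differences attain the rate in (i), uniformly on $X$ up to a logarithm. Let $D_k(x)$ be the $k$th derivative at $x$ of the polynomial of degree at most $\ell$ that interpolates $\tilde g_{n,h}$ at $x,x+d,\dots,x+\ell d$. For $s=2$ and $k=1$ this is (2).

**Theorem 2.3.** *Suppose Assumptions 1–3 hold. Let either the design be equispaced and $\theta=\theta_E$, or $\gamma=1$ and $\theta=s$. Put $d=(\log n/n)^{1/(2s+\theta)}$, and let $h$ be the largest odd integer not exceeding $nd^\theta$. Then*

$$\sup_{x\in X}|D_k(x)-g^{(k)}(x)|=O(d^{\,s-k})\quad\text{a.s.}$$

**Remark 1.** Yang's setting is $s=2$ and $k=\gamma=1$. Then $\theta_G=2$, and the optimal choices $h\asymp n^{2/3}$, $d\asymp n^{-1/6}$ are his, up to logarithms. Also $\theta_E=1$, so on the equispaced design (2) attains $(\log n/n)^{1/5}$ on $X$ with no continuity of $f$.

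**Remark 2.** Boundedly many medians attain Stone's rate exactly when $\theta=1$. For the equispaced design this means $s\le\min(k+\gamma_0,2\gamma)$, and for general designs it means $s\le\gamma_0$. Theorem 2.1 also limits methods that first replace equispaced data by all the medians of consecutive bins of odd size $h$. If $\gamma\ge3/2$, no such method attains Stone's rate unless $h=O(n^{1-\theta_E/(2s+1)})$.

**Remark 3.** The lower bound uses asymmetric errors, disjoint neighborhoods and a common $h$. It makes no claim about symmetric errors, overlapping neighborhoods or mixtures of several values of $h$. The exact dependence on a growing $N$ is left open for $\gamma<3/2$.

## 3. Proofs

We write $\operatorname{av}$ for an average over the $h$ indices of a neighborhood. By interpolation, Assumption 2 bounds the Lipschitz constant of $g$ and its derivatives up to order $\ell$. When $\gamma>1$, Assumption 1 likewise bounds the derivatives of $F$ of order less than $\gamma$ on $[-\delta,\delta]$. Under Assumption 3, the points of $I(z)$ lie within $c_2b$ of $z$.

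We use the following form of the implicit function theorem. Let $\Pi(\mu,y)$ be smooth for $|\mu|\le K_0$ and $y$ in an interval, with bounded partial derivatives of each order. For small $\lambda$, the equation $\mu=\lambda\Pi(\mu,y)$ is a contraction, and its solution satisfies

$$\mu(y)=\lambda\Pi(0,y)+O(\lambda^2).\tag{5}$$

Moreover, (5) may be differentiated any fixed number of times. Indeed, implicit differentiation shows that each derivative of $\mu$ is $O(\lambda)$, and the remainder equals $\lambda\mu(y)\int_0^1\partial_\mu\Pi(t\mu(y),y)\,dt$.

Let $v\in\mathbb R^h$ have oscillation $w=\max v_i-\min v_i\le\delta/2$. The equation

$$\operatorname{av}F(m-v_i)=\tfrac12$$

has a unique solution $m(v)$, which lies in $[\min v_i,\max v_i]$. We call it the *population median*, and put $\zeta=\operatorname{med}(e_i+v_i)-m(v)$.

**Lemma 3.1.** (a) *$|m(v)-m(v')|\le\max|v_i-v_i'|$, and $|m(v)-\operatorname{av}v_i|\le Cw^{\gamma_0}$.*

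(b) *For $0<t\le\delta/2$, both $P\{\zeta>t\}$ and $P\{\zeta<-t\}$ are at most $\exp(-2c_1^2ht^2)$.*

(c) *Let $K$ be odd, and let $\zeta_1,\dots,\zeta_K$ be independent variables of this form, with oscillations at most $w$. If $\min\{2w,1/(2c_1h)\}\le t\le\delta/2$, then*

$$P\{|\operatorname{med}_j\zeta_j|>t\}\le2\exp(-cKht^2).$$

*Proof.* The map $m$ is monotone and commutes with adding a constant, which gives the first part of (a). The second part is trivial for $\gamma=1$. For $\gamma>1$, insert $F(t)=\frac12+f(0)t+O(|t|^{\gamma_0})$ into the equation for $m$.

The event $\zeta>t$ says that $S\le(h-1)/2$, where $S$ counts the $i$ with $e_i+v_i\le m(v)+t$. Since $ES\ge h(\frac12+c_1t)$, the inequality of Hoeffding (1963) gives (b). Lower tails are treated in the same way.

For (c), we first show that

$$P\{\zeta>t\}\le P\{\mathrm{Bin}(h,\tfrac12+\tfrac12c_1t)\le(h-1)/2\}.\tag{6}$$

If $t\ge2w$, each success probability in $S$ is at least $F(t/2)$, and (6) follows. If $t\ge1/(2c_1h)$, then $(h-1)/2\le ES-1$. Now (6) follows from the theorem of Hoeffding (1956) that $P\{S\le j\}\le P\{\mathrm{Bin}(h,ES/h)\le j\}$ for integers $j\le ES-1$.

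The function $p\mapsto P\{\mathrm{Bin}(h,p)>h/2\}$ equals $\frac12$ at $p=\frac12$, and its derivative is at least $c\sqrt h$ for $|p-\frac12|\le1/(4\sqrt h)$. Hence $p_0=\max_jP\{\zeta_j>t\}$ satisfies $p_0\le\frac12-c\min(1,\sqrt h\,t)$. Together with (b), this gives $4p_0(1-p_0)\le\exp(-cht^2)$. By Chernoff's bound, the probability that at least half of the $\zeta_j$ exceed $t$ is at most $\{4p_0(1-p_0)\}^{K/2}$. ∎

Let $m_z$ be the population median of $(g(x_i))_{i\in I(z)}$. Let $\zeta_z=\tilde g_{n,h}(z)-m_z$, and let $\bar x_z$ be the mean of the design points in $I(z)$. In the equispaced design these points are $\bar x_z+u_i$, where $u_i=(i-\frac{h+1}2)/n$ for $1\le i\le h$. We write $\mathcal Au(y)=\operatorname{av}u(y+u_i)$.

**Lemma 3.2.** *There is $d_0>0$ with the following property. Let $d\le d_0$ and $b\le d^\theta$, where $\theta=\theta_G$, or where the design is equispaced and $\theta=\theta_E$. Then some polynomial $p^*$ of degree at most $\ell$, with coefficients bounded by $C$, satisfies*

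$$|p^{*(k)}(x)-g^{(k)}(x)|\le Cd^{s-k},\qquad |m_z-p^*(\bar x_z)|\le Cd^s\quad\text{for }x\le z\le x+(\ell+1)d.$$

*Proof.* Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $\ell$. By Lemma 3.1(a), replacing $g$ by $P$ changes $m_z$ by $O(d^s)$. The same lemma then gives

$$m_z=P(\bar x_z)+O(d^s+b^{\gamma_0}+b^2).$$

If $\theta=\theta_G$, then $b^{\gamma_0}\le d^s$ and we take $p^*=P$. This also covers $k=0$, since then $\theta_E=\theta_G$.

Now let the design be equispaced and $k\ge1$. We have $\mathcal AP=P+b^2P_2$ and

$$P(x+t+u_i)-\mathcal AP(x+t)=bV_i(t),$$

where $P_2$ and the $V_i$ are polynomials of degree at most $\ell$ with bounded coefficients, and $\operatorname{av}V_i=0$. Put $B(t)=m(bV(t))$. Then

$$m_z=\mathcal AP(\bar x_z)+B(\bar x_z-x)+O(d^s).$$

We claim that for $|t|\le1$,

$$B(t)=Q(t)+O\big(b^{\gamma_0}|t|^k+(b|t|)^\gamma\big),\tag{7}$$

where $Q$ has degree less than $k$ and bounded coefficients.

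Write $B(t)=B(0)+b\mu(t)$ and $W_i(t)=V_i(t)-V_i(0)$. By Lemma 3.1(a), $|\mu(t)|\le C|t|$, which proves (7) for $\gamma=1$. For $\gamma>1$, put $w_i=B(0)-bV_i(0)=O(b)$ and expand the identity

$$\operatorname{av}F\big(w_i+b(\mu-W_i)\big)=\operatorname{av}F(w_i)$$

by Taylor's formula at each $w_i$. The remainder is $O((b|t|)^\gamma)$. Since $\operatorname{av}W_i=0$, the linear term is

$$bf(0)\mu+b\operatorname{av}\{(f(w_i)-f(0))(\mu-W_i)\},$$

and $f(w_i)-f(0)=O(b^{\gamma_0-1})$. Higher terms occur only when $\gamma>2$, and they carry a factor $b^2$. Dividing by $bf(0)$ gives

$$\mu=b^{\gamma_0-1}\Pi(\mu,t)+O(b^{\gamma-1}|t|^\gamma),$$

where $\Pi$ is a polynomial with bounded degree and coefficients. Let $\mu^*$ solve this equation without the remainder. By contraction, $\mu-\mu^*=O(b^{\gamma-1}|t|^\gamma)$. By (5), each derivative of $\mu^*$ is $O(b^{\gamma_0-1})$. Taylor's formula for $\mu^*$ proves (7).

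Take $p^*=P+b^2P_2+Q(\cdot-x)$. The condition $b\le d^{\theta_E}$ gives $b^2\le b^{\gamma_0}\le d^{s-k}$ and $(bd)^\gamma\le d^s$. Both assertions follow. ∎

**Proof of the upper bound (3).** Put

$$d=\max\{n^{-1/(2s+1)},\ (Nh)^{-1/(2s)},\ 6c_2b^{1/\theta}\}.$$

If $d>d_0$, the estimator $T=0$ suffices. Otherwise let $K$ be the largest odd integer not exceeding $\min\{N/(\ell+1),\,d/(6c_2b)\}$. Then $Kh\ge c\min(Nh,nd)\ge cd^{-2s}$. Use the points

$$z_{uj}=x+ud+3c_2bj,\qquad0\le u\le\ell,\quad0\le j<K.$$

Their neighborhoods are disjoint in every design. Let $J_u$ be the convex hull of the points $\bar x_{z_{uj}}$, $0\le j<K$. The intervals $J_u$ are at least $d/2$ apart. Let $\hat p$ minimize

$$\max_u\big|\operatorname{med}_j\{\tilde g_{n,h}(z_{uj})-p(\bar x_{z_{uj}})\}\big|$$

over polynomials $p$ of degree at most $\ell$. This is a version of the fit of Brown and Mood (1951). Group medians are used similarly by Kane, Karmalkar and Price (2017).

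Put $Z=\max_u|\operatorname{med}_j\zeta_{z_{uj}}|$ and $q=p^*-\hat p$. By Lemma 3.2 the criterion at $p^*$ is at most $Z+Cd^s$. Hence for each $u$,

$$\big|\operatorname{med}_j\{\zeta_{z_{uj}}+q(\bar x_{z_{uj}})\}\big|\le Z+Cd^s.$$

By monotonicity of the median and continuity of $q$, each $J_u$ contains a point where $|q|\le2Z+Cd^s$. Lagrange interpolation at these points gives $|q^{(k)}(x)|\le C(Z+d^s)d^{-k}$. The same argument shows that the criterion is coercive, so that $\hat p$ exists.

The oscillations are $O(b)$, and $\min(b,1/h)\le n^{-1/2}\le d^s$. So Lemma 3.1(c) gives

$$E\min(Z,\delta/2)+P\{Z>\delta/2\}\le Cd^s.$$

Let $T$ be $\hat p^{(k)}(x)$, truncated to a fixed interval containing all possible values of $g^{(k)}(x)$. Its risk is at most $Cd^{s-k}$. ∎

For the lower bound, fix an even density $f_0$ with finite Fisher information that equals a constant $a>c_1$ on $[-\delta,\delta]$. Its distribution function $F_0$ is affine there, so under $F_0$ we have $m(v)=\operatorname{av}v_i$. Let $\varphi$ be the standard normal density, and write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

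**Lemma 3.3.** *Suppose Assumption 1 holds, $v$ has oscillation $w$, and*

$$|f(t)/a-1|\le\varepsilon\quad\text{for }|t|\le w+\frac{\log h}{2a\sqrt h}.$$

*If $\kappa=\varepsilon+w^2+h^{-1/2}$ is sufficiently small, then the density $p$ of $2a\sqrt h\,\zeta$ satisfies $\mathrm{Hel}^2(p,\varphi)\le C\kappa^2$.*

*Proof.* We use the local limit theorem for a sum $S$ of independent Bernoulli variables with variance $\sigma^2$:

$$\sup_j\big|\sigma P\{S=j\}-\varphi((j-ES)/\sigma)\big|\le C/\sigma$$

with an absolute constant $C$. See Pitman (1997).

Let $S$ have $h-1$ terms, with success probabilities within a small $\nu$ of $\frac12$. Put $j_0=(h-1)/2$, $D=ES-j_0$ and $\Lambda(\tau)=\log Ee^{\tau S}$. For $|\tau|\le1$,

$$\Lambda''(\tau)=\tfrac{h-1}4\{1+O(\nu^2+\tau^2)\}.$$

So the solution of $\Lambda'(\tau)=j_0$ is $O(\nu)$, and it satisfies $\tau j_0-\Lambda(\tau)=\frac{2D^2}{h-1}\{1+O(\nu^2)\}$. Apply the local limit theorem to the exponentially tilted law, whose mean is $j_0$. This gives

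$$P\{S=j_0\}=\frac2{\sqrt h}\,\varphi\Big(\frac{2D}{\sqrt h}\Big)\exp\Big\{O\big((\nu^2+h^{-1/2})(1+D^2/h)\big)\Big\}.\tag{8}$$

Now let $|y|\le\log h$ and $t=y/(2a\sqrt h)$. Then

$$p(y)=\frac1{2a\sqrt h}\sum_{i=1}^hf(m(v)+t-v_i)\,P\{S_i=j_0\},$$

where $S_i$ counts the $l\ne i$ with $e_l+v_l\le m(v)+t$. For $S_i$ we may take $\nu=C(w+h^{-1/2}\log h)$, so that $\nu^2\le C\kappa$. The equation defining $m(v)$ gives

$$2D/\sqrt h=y(1+O(\varepsilon))+O(h^{-1/2}).$$

By (8), $p(y)=\varphi(y)\exp\{O(\kappa(1+y^2))\}$. Thus the range $|y|\le\log h$ contributes $O(\kappa^2)$ to $\mathrm{Hel}^2$. By Lemma 3.1(b), the remaining range contributes $O(1/h)$. ∎

**Proof of the lower bound (4).** Fix an admissible list. In the equispaced design its neighborhoods are disjoint blocks $I_1,\dots,I_{N'}$ of consecutive indices, so $N'\le\min(N,1/b)$. By the definition of $\rho$,

$$N'\rho^2b^{2\gamma_0-2}\le1.\tag{9}$$

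We use Le Cam's two-point bound. Suppose two pairs $(g_0,F_0)$ and $(g_1,F_1)$ satisfy the assumptions, and the resulting laws of the vector of medians are within Hellinger distance $\frac12$. Then

$$r(\mathbf x,\mathbf z)\ge\tfrac14|g_0^{(k)}(x)-g_1^{(k)}(x)|.\tag{10}$$

Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi^{(k)}(0)=1$. Write $\|u\|=\sup|u|+[u]_s$. Let $\eta$ be a small constant, to be fixed last. Constants $c,C$ below do not depend on $\eta$. The design is equispaced until Step 6. Bounds for that design apply to $R_G$ as well.

*Step 1: the first two terms.* Let $d=\max\{n^{-1/(2s+1)},(Nh)^{-1/(2s)}\}$. Take $F_1=F_0$, $g_1=0$ and $g_0=\eta d^s\psi((\cdot-x)/d)$. At most $\min(Nh,3nd)\le3d^{-2s}$ of the observations entering the medians are shifted, each by $O(\eta d^s)$. Since $f_0$ has finite Fisher information, $\mathrm{Hel}^2\le C\eta^2$. Now (10) gives the first two terms of (4).

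For the third term we may therefore assume that $n$ is large and that $b^{1/\theta}\ge n^{-1/(2s+1)}$. As $\theta\le s$, this gives

$$h\ge n^{(s+1)/(2s+1)},\qquad\text{so that}\qquad N'(\log h)^2/h\le n(\log n)^2/h^2\to0.\tag{11}$$

*Step 2: it suffices to match population medians.* Suppose that $\|g_0\|,\|g_1\|\le C\eta$, and that $F_1$ satisfies Assumption 1 with

$$|f_1(t)-a|\le C\eta\,(\rho b^{\gamma_0-1}+|t|)\quad\text{on }[-\delta,\delta].\tag{12}$$

Suppose also that on each block, the population median under $(g_1,F_1)$ equals the average of $g_0$. Then the two pairs have the same population medians.

Lemma 3.3 applies to both pairs, with $w\le C\eta b$ and $\varepsilon\le C\eta(\rho b^{\gamma_0-1}+b+h^{-1/2}\log h)$. The medians are independent, so by (9) and (11),

$$\mathrm{Hel}^2\le CN'(\varepsilon^2+w^4+1/h)\le C\eta^2+o(1).$$

Hence (10) holds.

*Step 3: the bound $b^{s-k}$.* The convex hull of each block contains a closed interval of length $b/4$ that avoids $x$. Place a nonnegative smooth bump on each such interval. Their linear combinations give the following fact.

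($*$) Given numbers $\beta_j=O(\eta b^s)$, there is a function $u$ that vanishes near $x$, has $\|u\|\le C\eta$, and has average $\beta_j$ on $I_j$ for each $j$.

Take $F_1=F_0$, $g_1=0$ and $g_0=\eta b^s\psi((\cdot-x)/b)+u$, with $u$ chosen to make all block averages zero. Step 2 gives $R\ge\eta b^{s-k}/4$. This proves (4) if $\theta=1$, and also whenever $b$ is bounded below by a positive constant.

*Step 4: perturbing the error law.* Let $\chi$ be smooth, equal to 1 on $[-3,3]$ and to 0 outside $[-4,4]$. For an integer $r\ge1$, put $\Gamma_0(t)=t^{2r}\chi(t)$. Given $0<A\le\eta b$, let $F_1=F_0+\Gamma$, where $\Gamma$ has one of two forms:

$$\Gamma(t)=\eta\rho A^\gamma\,\Gamma_0(t/A)\quad(\text{put }\omega=\gamma),$$

$$\Gamma(t)=\eta\rho\,t^2\chi(4t/\delta)\quad(\text{only for }\gamma>2,\ r=1;\ \text{put }\omega=2).$$

In both cases $\Gamma$ is supported in $[-\delta,\delta]$ and $\Gamma(0)=0$. Moreover $|\Gamma'|\le C\eta$ and $[\Gamma]_\gamma\le C\eta$. So $F_1$ satisfies Assumption 1 and (12). For $r=1$, the value $\omega=\gamma_0$ is thus always available.

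Suppose the values of $g_1$ on a block are $\bar g+AV_i$, with $\operatorname{av}V_i=0$. For the second form suppose also that $|V_i|\le2$. Since $F_0$ is affine on $[-\delta,\delta]$, the population median under $F_1$ is $\bar g+A\mu$, where

$$\mu=-\lambda\operatorname{av}\Gamma_0(\mu-V_i),\qquad\lambda=\eta\rho A^{\omega-1}/a\le C\eta.\tag{13}$$

*Step 5: the equispaced design.* Let $\theta_E>1$, and make the following choices.

- If $\theta_E=(s-k)/\gamma_0$, take $d=1$, $\omega=\gamma_0$ and $r=1$.
- Otherwise $s>2\gamma$ and $k\ge1$. Take $d=b^{\gamma/(s-\gamma)}$, $\omega=\gamma$ and $r=k$.

In both cases

$$(bd)^\omega\le d^s,\qquad(bd)^\omega d^{-k}=b^{(s-k)/\theta_E}.\tag{14}$$

The ratio $b/d$ is a positive power of $b$, so by Step 3 we may assume that $b/d\le\eta$. Put $A=\eta bd$ and

$$g_1(z)=\eta\{e^{z-x}+(d-1)(z-x)\}.$$

For $z=x+dy\in[0,1]$, we have $g_1(z+u_i)-\mathcal Ag_1(z)=AV_i(y)$, where

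$$V_i(y)=\frac{u_i}b\,G(y)+\epsilon_ie^{dy},\qquad G(y)=1+\frac{e^{dy}-1}d,$$

and the constants $\epsilon_i$ are $O(b/d)=O(\eta)$. The derivatives of $V_i$ of each positive order are uniformly bounded. Also $|V_i(0)|\le1$, and $|V_i|\le2$ everywhere when $d=1$.

Let $\mu(y)$ solve (13), and put $B(z)=A\mu(y)$. A block with center $z$ then has population median $\mathcal Ag_1(z)+B(z)$ under $(g_1,F_1)$. By (5) and (14),

$$|B^{(j)}|\le C\lambda Ad^{-j}\quad(0\le j\le2\ell+1),\qquad\lambda A\le C\eta d^s.\tag{15}$$

Near $y=0$ we have $\Gamma_0(-V_i)=V_i^{2r}$. So (5) also gives

$$\mu^{(k)}(0)=-\lambda\big\{(G^{2r})^{(k)}(0)\operatorname{av}(u_i/b)^{2r}+O(\eta)\big\}.$$

Here $\operatorname{av}(u_i/b)^{2r}\ge c$. Furthermore $(G^{2r})^{(k)}(0)\ge1$. In the first case this holds because $G=e^y$. In the second it holds because $G-1-y$ has nonnegative Taylor coefficients and $2r\ge k$. Therefore

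$$|B^{(k)}(x)|\ge c\lambda Ad^{-k}.\tag{16}$$

It remains to represent $B$ by block averages. Put $m_j=\operatorname{av}(u_i/b)^j/j!$, so that $m_0=1$. Let $\alpha_j$ be the coefficients of the reciprocal of the power series $\sum m_jt^j$, and set

$$B_1=\sum_{j=0}^\ell\alpha_jb^jB^{(j)}.$$

By (15), $|B_1^{(j)}|\le C\eta d^{s-j}$ for $j\le\ell+1$, and so $\|B_1\|\le C\eta$. At the center of each block, Taylor's formula gives

$$\mathcal AB_1-B=O\big(\eta d^s(b/d)^{\ell+1}\big)=O(\eta b^s).$$

Use ($*$) to choose $u$ with $\mathcal A(B_1+u)=B$ at all the centers, and take $g_0=g_1+B_1+u$. The hypotheses of Step 2 hold. Since $B_1^{(k)}(x)-B^{(k)}(x)=O(\lambda Ad^{-k}b/d)$, we obtain from (16) and (14)

$$R_E\ge c\lambda Ad^{-k}\ge c\,\eta^{1+\omega}\rho\,b^{(s-k)/\theta_E}.$$

*Step 6: general designs.* Let $\theta_G=s/\gamma_0>1$. Let $t_1,\dots,t_h$ be equally spaced from $-1$ to $1$, and put

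$$V_i(\xi)=t_i+\xi t_i(1-t_i^2),\qquad|\xi|\le\tfrac14.$$

In the $j$th block, with center $y_j$, move the design points to $y_j+\frac{h-1}{2n}V_i(\xi_j)$. The numbers $\xi_j$ are chosen below.

All gaps stay between $1/(2n)$ and $3/(2n)$. The order of the points is preserved, and the end points of every block and their outer neighbors do not move. Hence the sets $I(z_j)$ are unchanged. Also $\operatorname{av}V_i(\xi)=0$.

Take $g_1(z)=\eta z$ and $A=\eta(h-1)/(2n)$, and use Step 4 with $r=1$ and $\omega=\gamma_0$. The $j$th population median is $g_1(y_j)+A\mu(\xi_j)$, where $\mu(\xi)$ solves (13). By (5),

$$\mu'(\xi)=-2\lambda\operatorname{av}\{V_i(\xi)t_i(1-t_i^2)\}+O(\lambda^2)\le-c\lambda.$$

So at $\xi=\pm\frac14$, the function $A\{\mu(\xi)-\mu(0)\}$ has opposite signs and absolute value at least $c\lambda A\ge c\eta^3\rho b^{\gamma_0}$.

Put $d=b^{\gamma_0/s}$ and $\Delta=c'\eta^3\rho\,d^s\psi((\cdot-x)/d)$, with $c'$ small. By the intermediate value theorem, we can choose each $\xi_j$ so that $A\{\mu(\xi_j)-\mu(0)\}$ equals the average of $\Delta$ over the moved block. For this design, Step 2 applies with $g_0=g_1+A\mu(0)+\Delta$. It gives

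$$R_G\ge c\eta^3\rho\,d^{s-k}=c\eta^3\rho\,b^{(s-k)/\theta_G}.$$

Fixing $\eta$ small enough completes the proof of Theorem 2.1. ∎

**Proof of Corollary 2.2.** For every $h$,

$$\max\{(Nh)^{-1/(2s)},\,b^{1/\theta}\}\ge(nN)^{-1/(2s+\theta)}.$$

Since $\rho\ge N^{-1/2}$ always, and $\rho=1$ for $\gamma\ge3/2$, (4) gives the lower bounds in (i) and (ii). For all the upper bounds, apply (3) with $h\asymp nd^\theta$, where $d=\max\{n^{-1/(2s+1)},(nN)^{-1/(2s+\theta)}\}$.

For the last assertion, put $d=n^{-1/(2s+1)}$ and suppose that $R=O(d^{s-k})$. The second term of (4) forces $b\ge cd/N$. The third term then gives

$$N^{-1/2}(d/N)^{(s-k)/\theta}=O(d^{s-k}).$$

If $\theta>1$, this bounds $N$ below by a positive power of $n$. ∎

**Proof of Theorem 2.3.** The variable $\zeta_z$ depends on $z$ only through $I(z)$, which is one of at most $n$ blocks. By Lemma 3.1(b) and the Borel–Cantelli lemma,

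$$\sup_z|\zeta_z|=O\big(\sqrt{\log n/h}\big)=O(d^s)\quad\text{a.s.}$$

Let $x\in X$, let $z$ be one of $x,x+d,\dots,x+\ell d$, and take $p^*$ from Lemma 3.2. For the equispaced design, $|z-\bar x_z|\le1/n\le d^s$. In the other case, $|z-\bar x_z|\le c_2b\le c_2d^s$. Thus $\tilde g_{n,h}(z)=p^*(z)+O(d^s)$ almost surely, uniformly in $x$.

The formula $D_k$ is exact for polynomials of degree at most $\ell$, and the absolute values of its weights sum to $O(d^{-k})$. Hence $D_k(x)=p^{*(k)}(x)+O(d^{s-k})$, and Lemma 3.2 completes the proof. ∎

## References

1. E. Arias-Castro and D. L. Donoho, Does median filtering truly preserve edges better than linear filtering?, *Ann. Statist.* **37** (2009), 1172–1206.
2. G. W. Brown and A. M. Mood, On median tests for linear hypotheses, in: Proc. Second Berkeley Symp. Math. Statist. Probab., Univ. California Press, 1951, pp. 159–166.
3. L. D. Brown, T. T. Cai and H. H. Zhou, Robust nonparametric estimation via wavelet median regression, *Ann. Statist.* **36** (2008), 2055–2084.
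4. P. Chaudhuri, Nonparametric estimates of regression quantiles and their local Bahadur representation, *Ann. Statist.* **19** (1991), 760–777.
5. J. Fan, Local linear regression smoothers and their minimax efficiencies, *Ann. Statist.* **21** (1993), 196–216.
6. W. Härdle and T. Gasser, On robust kernel estimation of derivatives of regression functions, *Scand. J. Statist.* **12** (1985), 233–240.
7. W. Hoeffding, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* **27** (1956), 713–721.
8. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
9. M. C. Jones and P. Hall, Mean squared error properties of kernel estimates of regression quantiles, *Statist. Probab. Lett.* **10** (1990), 283–289.
10. D. Kane, S. Karmalkar and E. Price, Robust polynomial regression up to the information theoretic limit, in: Proc. 58th IEEE Symp. Foundations of Computer Science, 2017, pp. 391–402.
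11. J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, *J. Combin. Theory Ser. A* **77** (1997), 279–303.
12. C. J. Stone, Optimal rates of convergence for nonparametric estimators, *Ann. Statist.* **8** (1980), 1348–1360.
13. Y. K. Truong, Asymptotic properties of kernel estimators based on local medians, *Ann. Statist.* **17** (1989), 606–617.
14. W. Wang, P. Yu, L. Lin and T. Tong, Robust estimation of derivatives using locally weighted least absolute deviation regression, *J. Mach. Learn. Res.* **20** (2019), no. 60, 1–49.
15. Y. Yang, Nearest neighbor median estimation of regression function and its derivatives, *Taiwanese J. Math.* **2** (1998), 313–319.
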